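# The size of definite eigenvalue formulations for QCQP with one constraint

Claude

*Autonomous unpublished manuscript*

**Abstract** Adachi and Nakatsukasa solve a definite feasible quadratically constrained quadratic program (QCQP) with one constraint through an indefinite symmetric pencil of size $2n+1$ that is affine in the objective. We ask what it costs to make the pencil definite. For a fixed, strictly feasible constraint, we consider Hermitian definite pencils, affine in the objective, whose smallest eigenvalue gives the optimal value with backward error $\varepsilon$ on normalized data. Let $p\ge q$ be the numbers of eigenvalues of each sign of the homogenized constraint. An exact formulation exists only if the constraint is vacuous. The least size is $\Theta(\log^2(1/\varepsilon))$ if $p=q=1$. If $p\ge2$ and $q\ge1$ it is $\Omega(\varepsilon^{-(p-1)/4})$, and this order is attained when $q=1$ or $p\ge8q$, but not when $p=q=2$. For the unit ball in $\mathbb R^n$ the least size is $(\Theta(1)/(n^2\varepsilon))^{(n-1)/4}$, uniformly for $n\ge2$ and $\varepsilon\le n^{-2}$. The lower bounds hold for every linear matrix inequality without auxiliary variables.

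**Keywords** QCQP · Generalized eigenvalue problem · Definite pencil · Spectrahedron · Lower bound

**Mathematics Subject Classification** 15A22 · 65K05 · 90C20 · 90C22

## 1 Introduction

We consider the QCQP with one constraint

$$
\begin{aligned}
&\underset{x\in\mathbb R^n}{\text{minimize}}\quad f(x):=x^\top Ax+2a^\top x,\\
&\text{subject to}\quad g(x):=x^\top Bx+2b^\top x+\beta\le0,
\end{aligned}\tag{1}
$$

where the symmetric matrices $A,B$ may be indefinite. Throughout, $g$ is *strictly feasible*: $g(x)<0$ for some $x$. The case $g(x)=\|x\|^2-1$ is the trust-region subproblem (TRS). Put

$$
Q=\begin{bmatrix}A&a\\a^\top&-\gamma\end{bmatrix},\qquad J=\begin{bmatrix}B&b\\b^\top&\beta\end{bmatrix}.
$$

By the S-lemma [18], the optimal value of (1) is at least $\gamma$ if and only if

$$
Q+\lambda J\succeq0\quad\text{for some }\lambda\ge0.\tag{2}
$$

Thus (1) is a semidefinite program (SDP) with one multiplier.

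One can iterate over a scalar parameter, for instance by solving a sequence of symmetric eigenvalue problems as Rendl and Wolkowicz do for TRS [21]. Adachi and Nakatsukasa [2], extending [1,6], remove the outer iteration. Given $\hat\lambda\ge0$ with $A+\hat\lambda B\succ0$, they obtain the optimal multiplier from one extremal eigenvalue of a shifted pencil of size $2n+1$. The underlying pencil is symmetric and affine in $(A,a)$. It is indefinite, however, and can have nonreal eigenvalues, so it calls for a nonsymmetric eigensolver. A definite pencil would admit the Lanczos method and the symmetric perturbation theory. The paper [2] also asks which SDPs can be solved by an eigenvalue problem.

Our main contribution is to show how far the result of [2] can be improved in the direction of definiteness. We keep the affine dependence on the objective, allow arbitrary dependence on the constraint, and tolerate a backward error $\varepsilon$. Let $p$ be the larger and $q$ the smaller of the numbers of positive and negative eigenvalues of $J$. As $\varepsilon\to0$ with $g$ fixed, the least size is as follows.

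| Inertia of $J$ | Example | Least size |
|---|---|---|
| $q=0$ | vacuous constraint | at most $n+1$ |
| $p=q=1$ | half-space, slab | $\Theta(\log^2(1/\varepsilon))$ |
| $p\ge2$, $q=1$ | ellipsoid, paraboloid, their exteriors | $\Theta(\varepsilon^{-(p-1)/4})$ |
| $p\ge8q$, $q\ge2$ | indefinite $B$ with few negative eigenvalues | $\Theta(\varepsilon^{-(p-1)/4})$ |
| $p=q=2$ | one-sheeted hyperboloid in $\mathbb R^3$ | $\varepsilon^{-1/2}$, up to a logarithm |

For the remaining inertias we prove power-law bounds that do not match. The fourth row is perhaps the least expected: the additional eigenvalues of the minority sign raise the dimension of the problem but leave the exponent unchanged. For TRS with $\varepsilon\le n^{-2}$ we also determine the dependence on $n$. In particular, accuracy $c/n^2$ already needs size $2^{n-1}$, for an absolute constant $c>0$.

Definite eigenvalue problems that are affine in the objective underlie the hierarchies of Lasserre [11], Lovitz and Johnston [13], and Moreno and Chandrasekaran [14]. On the sphere, level $k$ of the first has error $\Theta(k^{-2})$ [5], which corresponds to size $\varepsilon^{-(n-1)/2}$. Our lower bounds do not depend on a choice of hierarchy. Geometrically, they concern approximation of the cone (2) by spectrahedra. Helton and Vinnikov [9] gave the basic obstruction to exact spectrahedral descriptions. Kummer [10] and Li and Shu [12] bound the size of exact descriptions of the ball. Raghavendra et al. [20] obtain exponential bounds by counting, for nonexplicit hyperbolicity cones and exponentially small error. Here the cone is explicit, the error is inverse polynomial, and the whole blow-up comes from eliminating the single variable $\lambda$.

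Section 2 defines the model and Section 3 states the results. Sections 4 and 5 prove the lower and upper bounds.

*Notation.* We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_{\rm tr}$ for the trace norm. The matrix $J$ has $n_+$ positive and $n_-$ negative eigenvalues, and strict feasibility means $n_-\ge1$. Positive constants $c,C$ may change from line to line.

## 2 Preliminaries: definite pencils and tests

### 2.1 The model

If $M(A,a)$ is affine and Hermitian and $M_1\succ0$, the extreme eigenvalues of $M(A,a)-\gamma M_1$ are convex or concave in $(A,a)$. The optimal multiplier is neither, even for TRS with $n=2$. It is $0$ at $(e_1e_1^\top,e_1)$ and $(e_2e_2^\top,e_2)$ but positive at their midpoint. It is $1$ at $(\pm\operatorname{diag}(1,-1),0)$ but $0$ at their midpoint. We therefore ask for the optimal value, which is concave.

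The smallest eigenvalue is at least $\gamma$ exactly when $M(A,a)-\gamma M_1\succeq0$, and this matrix is affine in $Q$. On the other hand, (2) says that $v(Q)\ge0$, where

$$
v(Q):=\min\{z^\top Qz:\ z^\top Jz\le0,\ \|z\|=1\}.
$$

**Definition 1** An *$\varepsilon$-test* of size $N$ for $J$ is an affine map $\mathcal L$ from real symmetric matrices of order $n+1$ to Hermitian matrices of order $N$ such that, whenever $\|Q\|\le1$,

$$
v(Q)\ge\varepsilon\ \Longrightarrow\ \mathcal L(Q)\succeq0\ \Longrightarrow\ v(Q)\ge-\varepsilon.\tag{3}
$$

We denote the least size by $N_J(\varepsilon)$.

A test thus compares the optimal value with $\gamma$ correctly, up to a perturbation of $f$ by $\pm\varepsilon(1+\|x\|^2)$. For TRS, any pencil as above whose smallest eigenvalue is within $\varepsilon$ of the optimal value for $\|A\|,\|a\|\le1$ is an $\varepsilon$-test.

The tests we construct are linear maps $H$ with $H(I)=I$ that preserve semidefiniteness and satisfy

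$$
v(Q)\le\lambda_{\min}(H(Q))\le v(Q)+\varepsilon\|Q\|.\tag{4}
$$

Then $H(Q)-\varepsilon\gamma I$ is a $2\varepsilon$-test of the form $M(A,a)-\gamma M_1$ with $M_1\succ0$. It can be made real symmetric by doubling its size.

### 2.2 Reductions

We use the S-lemma in the following form. Since $n_-\ge1$, for each $Q$ there is $\lambda\ge0$ such that every minimizer $z$ in the definition of $v(Q)$ satisfies

$$
R:=Q+\lambda J-v(Q)I\succeq0,\qquad Rz=0,\qquad\lambda z^\top Jz=0.\tag{5}
$$

If $\|T^{-1}\|=1$ and $\mathcal L$ is an $\varepsilon$-test for $J$, then $Q\mapsto\mathcal L(T^{-\top}QT^{-1})$ is a $\|T\|^2\varepsilon$-test for $T^\top JT$. Positive scaling of $J$ changes nothing. Hence a congruence changes $\varepsilon$ by a constant factor, and *from now on $J$ is diagonal with entries $\pm1,0$*. For TRS this is already so.

**Lemma 1** *Let $J=J'\oplus J''$ with $J'$ nonsingular and indefinite, and let $\|Q'\|\le1$. Then $Q=(Q'-3J')\oplus7I$ has norm at most $7$, and*

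$$
v(Q)=\min\{z^\top Q'z:\ z^\top J'z=0,\ \|z\|=1\}.
$$

*Proof* The inequality "$\le$" is clear, so $v(Q)\le1$. Also $Q+3J\succeq-I$, so $v(Q)\ge-1$. The first block of $R$ in (5) then gives $|\lambda-3|\le2$. Thus $\lambda>0$ and the second block of $R$ is positive definite. By (5), a minimizer vanishes on that block and satisfies $z^\top Jz=0$. □

Let $\mathcal F$ be a linear space of continuous real functions on a compact set, containing the constants. An *$\varepsilon$-test for $\mathcal F$* is defined as in (3), with $\min f$ and $\|f\|_\infty$ in place of $v(Q)$ and $\|Q\|$.

**Lemma 2** *An $\varepsilon$-test for $J$ yields a $C\varepsilon$-test of the same size, with $C$ absolute, for:*

1. *the quadratic polynomials on the unit sphere in $\mathbb R^p$, if $p\ge2$ and $q\ge1$;*
2. *the quadratic polynomials on $[-1,1]$, if $p=q=1$;*
3. *the quadratic forms on $X=\{(\cos s,\sin s)\otimes(\cos t,\sin t)\}\subset\mathbb R^4$, if $p=q=2$.*

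*Proof* 1. On the sphere, write $f$ uniquely as $z^\top Az+2a^\top z$. Both $\|A\|$ and $2\|a\|$ are at most $\|f\|_\infty$. Apply Lemma 1 with $J'=\pm\operatorname{diag}(I_p,-1)$ and $Q'=\frac23\left[\begin{smallmatrix}A&a\\a^\top&0\end{smallmatrix}\right]$. Then $v(Q/7)=\frac1{21}\min f$.

2. Here $J=\operatorname{diag}(1,-1)\oplus0$. If $\|f\|_\infty\le1$, the $2\times2$ coefficient matrix $Q'$ of $f$ has norm at most $3$, and $v(\frac13Q'\oplus I)=\min_{|t|\le1}f(t)/(3+3t^2)$.

3. The form $\operatorname{diag}(1,1,-1,-1)$ is orthogonally equivalent to $2(z_1z_4-z_2z_3)$, whose unit null vectors form $X$. Fix a linear right inverse of the map that restricts quadratic forms to $X$, rescale, and apply Lemma 1. □

## 3 Classification by the inertia of the constraint

For $q\ge1$, set

$$
\nu=\max\Big\{1,\ \min\big\{q,\lfloor(p+q)/9\rfloor\big\}\Big\},\qquad m=p+q-1-\nu.\tag{6}
$$

Note that $m=p-1$ if $q=1$ or $p\ge8q$.

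**Theorem 1** *Let $g$ be strictly feasible. The following hold as $\varepsilon\to0$, with constants depending on $J$.*

(a) *If $q=0$, then $\mathcal L(Q)=Q$ is an exact test.*

(b) *If $p=q=1$, then $N_J(\varepsilon)=\Theta(\log^2(1/\varepsilon))$.*

(c) *If $p\ge2$ and $q\ge1$, then $c\,\varepsilon^{-(p-1)/4}\le N_J(\varepsilon)\le C\varepsilon^{-m/4}$. The two orders agree when $q=1$ or $p\ge8q$.*

(d) *If $p=q=2$, then $c\,\varepsilon^{-1/2}/\log(1/\varepsilon)\le N_J(\varepsilon)\le C\varepsilon^{-1/2}$.*

Part (a) is immediate, since then $J\preceq0$. Parts (b) and (c) show that no other constraint has an exact test. If $B$ is semidefinite, interlacing gives $q\le1$, so the theorem determines the order for every convex or concave constraint.

**Theorem 2** *There are absolute constants $c,C>0$ such that for $g(x)=\|x\|^2-1$, all $n\ge2$ and all $0<\varepsilon\le n^{-2}$,*

$$
\Big(\frac c{n^2\varepsilon}\Big)^{(n-1)/4}\le N_J(\varepsilon)\le\Big(\frac C{n^2\varepsilon}\Big)^{(n-1)/4}.
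$$

## 4 Lower bounds

We attach an approximate eigenvector to each feasible point and show that these vectors span a large space. The mechanism resembles the no-programming theorem of Nielsen and Chuang [17], in which distinct operations require orthogonal program states.

### 4.1 Preparations

**Lemma 3** *Suppose $\mathcal F$ has an $\varepsilon$-test of size $N$, with $0<\varepsilon\le1/4$, and put $\eta=48\varepsilon$. There are a linear map $H$ from $\mathcal F$ to Hermitian matrices of order at most $N$ and a matrix $E\succeq0$ with the following properties.*

1. *$H(1)+2E=I$, and $H(f)+\kappa E\succeq0$ whenever $0\le f\le\kappa$.*
2. *If $w\in\mathcal F$ and $0\le w\le4$, then $P_w:=H(w)+8E$ satisfies $4E\preceq P_w\preceq12I$. For $|f|\le w$,*
$$
|\phi^*H(f)\psi|^2\le(\phi^*P_w\phi)(\psi^*P_w\psi).\tag{7}
$$
3. *If moreover $\min w=0$, some unit vector $\psi$ satisfies $\psi^*P_w\psi\le\eta$.*

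*Proof* Let $H$ be the linear part of the test $\mathcal L$, and let $E=2\mathcal L(\varepsilon)$. For $0\le f\le1$ we have $E+H(f)=2\mathcal L(\varepsilon+f/2)\succeq0$. This gives $E\succeq0$ and the inequality in item 1.

Put $B_0=H(1)+2E$. Then $E\preceq B_0$, and $\pm H(f)\preceq B_0$ for $|f|\le1$. So $E$ and all $H(f)$ vanish on the kernel of $B_0$. After restricting to its range and applying a congruence, we may assume $B_0=I$.

The bounds on $P_w$ follow. Item 1 applied to $w\pm f$ gives $\pm H(f)\preceq P_w$, which implies (7).

Finally, $16\mathcal L(w/16-2\varepsilon)=P_w-\eta H(1)$ is not positive semidefinite when $\min w=0$. Since $H(1)\preceq I$, neither is $P_w-\eta I$. □

We also use the spectral factorization theorem [7, Ch. 12]: if $Y,Z$ are Hermitian and $s^2I-2sY+Z\succeq0$ for all real $s$, then this polynomial equals $(V-sI)^*(V-sI)$ for a square matrix $V$. For a coordinate function $z_j$ on the sphere or interval, $0\le(z_j-s)^2\le2(1+s^2)$. Item 1 of Lemma 3 therefore gives matrices $V_j$ with

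$$
H((z_j-s)^2)+2(1+s^2)E=(V_j-sI)^*(V_j-sI)\qquad(s\in\mathbb R).\tag{8}
$$

Let $\Omega\subset\mathbb R^p$ be finite. We regard a kernel $F$ on $\Omega\times\Omega$ as a matrix and set $\|F\|_*=\|F\|_{\rm tr}/|\Omega|$. Products of kernels are entrywise, and averages over $\Omega$ are uniform. Write $\Delta=y-x$ and $K_s(x,y)=e^{-s\|\Delta\|^2/2}$.

**Lemma 4** *For any families of vectors $\alpha_y$, $\beta_x$ and $\beta_{x,j}$,*

$$
\|K_s\,\alpha_y^*\beta_x\|_*^2\le\mathbb E\|\alpha_y\|^2\ \mathbb E\|\beta_x\|^2\qquad(s\ge0),
$$

$$
\Big\|K_s\sum_j\Delta_j\,\alpha_y^*\beta_{x,j}\Big\|_*^2\le\frac1s\,\mathbb E\|\alpha_y\|^2\ \mathbb E\sum_j\|\beta_{x,j}\|^2\qquad(s>0).
$$

*Proof* For $s=0$ the first bound is $\|Y^*Z\|_{\rm tr}\le\|Y\|_F\|Z\|_F$, which holds for vectors in any Hilbert space. Let $\omega$ be a standard Gaussian vector and $e_x=\exp(\mathrm i\sqrt s\,\omega^\top x)$. Then $\mathbb E_\omega\bar e_ye_x=K_s$ and $\mathbb E_\omega\omega_j\bar e_ye_x=-\mathrm i\sqrt s\,\Delta_jK_s$. Apply the case $s=0$ in $L^2(\omega)$, pairing $e_y\alpha_y$ with $e_x\beta_x$ and with $e_x\sum_j\omega_j\beta_{x,j}$. □

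The next lemma bounds the rank of a kernel that is concentrated near the diagonal. Its proof combines the square-root measurement [8] with an entropy count in the style of Nayak [15].

**Lemma 5** *Let $G\succeq0$ be a kernel with unit diagonal and rank at most $N$. If $\sum_{i=1}^k\|\Delta_iG\|_*\le k\delta$, then*

$$
N\cdot\mathbb E_{x,y}\prod_{i=1}^k\big(1+\Delta_i^2/\delta^2\big)^{-1}\ge e^{-k}.
$$

*Proof* Put $\rho=G/|\Omega|$ and $W=\rho^{1/2}$. Then $\mu(x,y)=|W_{xy}|^2$ is a probability distribution with uniform marginals. Let $D_\tau=\operatorname{diag}(e^{\mathrm i\tau x_i})_{x\in\Omega}$. The Powers–Størmer inequality [19] states that $\|Y^{1/2}-Z^{1/2}\|_F^2\le\|Y-Z\|_{\rm tr}$ for $Y,Z\succeq0$. For $\tau\ge0$ it gives

$$
\mathbb E_\mu\,2(1-\cos\tau\Delta_i)=\|D_\tau WD_\tau^*-W\|_F^2\le\|D_\tau\rho D_\tau^*-\rho\|_{\rm tr}\le\tau\|\Delta_iG\|_*.
$$

Let $\kappa(x,y)$ be the product in the statement. The identity

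$$
\log(1+r^2/\delta^2)=\int_0^\infty2(1-\cos\tau r)\,e^{-\delta\tau}\,\frac{d\tau}\tau
$$

now yields $\mathbb E_\mu\log\kappa\ge-k$.

Since $|W_{xy}|^2\le W_{xx}W_{yy}$ and $\operatorname{tr}W\le\sqrt N$, Jensen's inequality gives

$$
\mathbb E_\mu\log\mu\le2\,\mathbb E_x\log W_{xx}\le\log(N/|\Omega|^2).
$$

It also gives $\mathbb E_\mu\log(\kappa/\mu)\le\log(|\Omega|^2\,\mathbb E_{x,y}\kappa)$. Adding the last two inequalities proves the lemma. □

### 4.2 When $p\ge2$

**Proposition 1** *For $p\ge2$, every $\varepsilon$-test for the quadratic polynomials on the unit sphere in $\mathbb R^p$ has size $N\ge(c/(p^2\varepsilon))^{(p-1)/4}$, with $c$ absolute.*

*Proof* We may assume $p^2\eta\le1$, since otherwise the claim is trivial for small $c$. Let $z$ be the variable on the sphere. For a unit vector $x$, put $r=z-x$ and $w_x=\|r\|^2=2-2x^\top z$. Lemma 3 supplies $P_x=P_{w_x}$ and a unit vector $\psi_x$ with $\psi_x^*P_x\psi_x\le\eta$. We shall apply Lemma 5 to $G(x,y)=\psi_y^*\psi_x$.

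*Step 1: residuals.* Define $R_x\phi=((V_j-x_jI)\phi)_{j=1}^p$. By (8), $R_x^*R_x=H(w_x)+2(p+1)E$. Since $4E\preceq P_x$, we get $\frac12P_x\preceq R_x^*R_x\preceq pP_x$, and so $\|R_x\psi_x\|^2\le p\eta$.

If $|f|\le w_x$, then (7) gives $|\phi^*H(f)\psi_x|\le\sqrt{2\eta}\,\|R_x\phi\|$ for all $\phi$. Together with $P_x\preceq12I$, this shows

$$
\|H(f)\psi_x\|^2\le12\eta,\qquad H(f)\psi_x=R_x^*b\ \text{ for some }b\text{ with }\|b\|^2\le2\eta.\tag{9}
$$

*Step 2: an interpolation identity.* Define

$$
f^i_{x,y}=-2w_xr_i+\Delta_iw_x+2(\Delta^\top r)r_i.
$$

This is a quadratic polynomial on the sphere, because $w_x$ is affine there. With $r'=z-y$ we have $\Delta=r-r'$, and hence

$$
f^i_{x,y}-f^i_{y,x}=\Delta_i\big(\|r\|^2+\|r'\|^2-2r^\top r'\big)=\Delta_i\|\Delta\|^2.\tag{10}
$$

The right-hand side does not depend on $z$.

Put $F^i(x,y)=\psi_y^*H(f^i_{x,y})\psi_x$. By (9), $H(-2w_xr_i)\psi_x=R_x^*b^i_x$ for some $b_x^i=(b^i_{x,j})_j$ with $\|b_x^i\|^2\le32\eta$. Since $R_x\psi_y=R_y\psi_y+(\Delta_j\psi_y)_j$,

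$$
F^i(x,y)=(R_y\psi_y)^*b^i_x+\sum_j\Delta_j\,\psi_y^*\beta^i_{x,j},
$$

where $\beta^i_{x,j}=b^i_{x,j}+\delta_{ij}H(w_x)\psi_x+2H(r_ir_j)\psi_x$.

For each $k$, with indices taken modulo $p$, every signed sum $\sum_i\pm r_ir_{i+k}$ is at most $w_x$ in absolute value. Apply (9), average over the signs, and sum over $k$. This gives $\sum_{i,j}\|H(r_ir_j)\psi_x\|^2\le12p\eta$. Therefore

$$
\sum_{i,j}\|\beta^i_{x,j}\|^2\le(\sqrt{32}+3\sqrt{12})^2p\eta\le17^2p\eta.
$$

Fix a finite subset $\Omega$ of the sphere, and put $\gamma_i^2=\mathbb E_x\sum_j\|\beta^i_{x,j}\|^2$. Then $\sum_i\gamma_i\le17p\sqrt\eta$, and Lemma 4 gives

$$
\|K_sF^i\|_*\le6\eta\sqrt p+\gamma_i/\sqrt s.\tag{11}
$$

*Step 3: division by $\|\Delta\|^2$.* Let $G_E(x,y)=\psi_y^*E\psi_x$. By (10) and $H(1)=I-2E$,

$$
\Delta_i\|\Delta\|^2(G-2G_E)=F^i-(F^i)^*.
$$

Since $1-K_t=\frac12\int_0^t\|\Delta\|^2K_s\,ds$, it follows that

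$$
\Delta_iG=\Delta_iK_tG+2\Delta_i(1-K_t)G_E+\frac12\int_0^tK_s\big(F^i-(F^i)^*\big)\,ds.
$$

By Lemma 4, the first term has norm at most $t^{-1/2}$. Expanding $(y_i-x_i)(1-K_t)$ and using $\psi_x^*E\psi_x\le\eta/4$ bounds the second by $2\eta$. By (11), the third is at most $6t\eta\sqrt p+2\gamma_i\sqrt t$. Taking $t=\eta^{-1/2}$ and using $p^2\eta\le1$, we obtain

$$
\sum_{i=1}^p\|\Delta_iG\|_*\le p\big(35\eta^{1/4}+2\eta+6\sqrt{p\eta}\big)\le43p\,\eta^{1/4}.
$$

*Step 4: counting.* Apply Lemma 5 with $k=p-1$ and $\delta=86\eta^{1/4}$. Let $\Omega$ consist of the points $(u,\sqrt{1-\|u\|^2})$, with $u$ in a uniform grid of $[-p^{-1/2},p^{-1/2}]^{p-1}$. As the grid is refined, the expectation in Lemma 5 tends to a limit of at most $(\pi\delta\sqrt p/2)^{p-1}$. Hence $N\ge(2/(e\pi\delta\sqrt p))^{p-1}$. □

With Lemma 2, this proves the lower bounds in Theorem 1(c) and Theorem 2.

### 4.3 When $p=q=1$

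The order $\log^2(1/\varepsilon)$ is familiar from rational approximation [16] and from the numerical rank of Cauchy matrices [3]. We show that any test forces such a matrix to appear.

By Lemma 2, it suffices to consider a test for quadratics on $[-1,1]$. Apply Lemma 3 with $w=(z-x)^2$, and take $V$ from (8). Then

$$
\|(V-xI)\psi_x\|^2\le\eta,\qquad D:=I+E-V^*V=H(1-z^2)+E\succeq0.
$$

For $\eta\le1$ it follows that

$$
|\psi_y^*D\psi_x-(1-xy)\psi_y^*\psi_x|\le4\sqrt\eta.\tag{12}
$$

Put $\Lambda=\log(1/\eta)$, $h=40/\Lambda$, $M=\lfloor\Lambda^2/640\rfloor$, and $x_k=\tanh kh$ for $1\le k\le M$. Define

$$
G_{kl}=\psi_{x_l}^*\psi_{x_k},\qquad\Gamma_{kl}=\cosh(kh)\cosh(lh)\,\psi_{x_l}^*D\psi_{x_k},\qquad T_{kl}=\operatorname{sech}((k-l)h).
$$

By (12), $|G_{kl}-T_{kl}\Gamma_{kl}|\le4e^{2Mh}\sqrt\eta\le4\eta^{3/8}$. Thus, for small $\eta$, the matrix $\Gamma\succeq0$ has diagonal entries at least $1/2$.

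By Poisson summation, the symbol of the Toeplitz matrix $T$ satisfies, for small $\eta$,

$$
\frac\pi h\sum_{j\in\mathbb Z}\operatorname{sech}\frac{\pi(\theta+2\pi j)}{2h}\ge e^{-\pi^2/(2h)}\ge\eta^{1/8}.
$$

The Schur product theorem now gives $G\succeq(\frac12\eta^{1/8}-4M\eta^{3/8})I\succ0$. Hence $N\ge M$, which is the lower bound in Theorem 1(b).

### 4.4 When $p=q=2$

Consider a test for the set $X$ of Lemma 2. For $x\in X$, take $\psi_x$ from Lemma 3 with $w_x=1-(x^\top z)^2$.

Let $\ell_1,\ell_2$ be linear forms of norm at most one, and put $w=(\ell_1^2+\ell_2^2)/2$. Splitting $z$ along and orthogonally to $x$ gives $w\le2w(x)+2w_x$. Hence $P_w\preceq2w(x)I+2P_{w_x}$, and (7) yields

$$
|\psi_y^*H(\ell_1\ell_2)\psi_x|\le2\sqrt{(w(x)+\eta)(w(y)+\eta)}.\tag{13}
$$

Let $x,y$ have angles $(s_x,t_x)$ and $(s_y,t_y)$. Put $\alpha=\sin(s-s_x)$, $\alpha'=\sin(s-s_y)$ and $\sigma=|\sin(s_x-s_y)|$. Define $\beta,\beta',\tau$ in the same way from $t$. We have $\sigma^2=\alpha^2+\alpha'^2-2\cos(s_x-s_y)\alpha\alpha'$, and similarly for $\tau^2$. Thus

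$$
\sigma^2\tau^2=\tau^2(\alpha^2+\alpha'^2)-2\cos(s_x-s_y)\,\alpha\alpha'\big(\beta^2+\beta'^2-2\cos(t_x-t_y)\beta\beta'\big).
$$

Write $\alpha^2=(\alpha\cos t)^2+(\alpha\sin t)^2$, and likewise for $\alpha'^2$. Write the other three products as $(\alpha\beta)(\alpha'\beta)$, $(\alpha\beta')(\alpha'\beta')$ and $(\alpha\beta')(\alpha'\beta)$. Every factor in parentheses is a linear form in $z$.

Now apply $\psi_y^*H(\cdot)\psi_x$. If $\sigma\tau\ge\sqrt\eta$, then (13) bounds each term on the right by $C\sqrt\eta\,\sigma\tau$. As $|\psi_y^*E\psi_x|\le\eta/4$, we conclude that

$$
|\psi_y^*\psi_x|\le\min\{1,\ C\sqrt\eta/(\sigma\tau)\}.
$$

The square of this bound has mean $O(\sqrt\eta\log(1/\eta))$ over the angles. Applying $\operatorname{rank}G\ge(\operatorname{tr}G)^2/\|G\|_F^2$ to the Gram matrices on finer and finer grids proves the lower bound in Theorem 1(d).

## 5 Construction of definite formulations

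Assume $q\ge1$ and put $d=p+q-2$. We obtain $H(Q)$ by compressing $Q\otimes I$ to subspaces on which $J\otimes I$ is negative semidefinite.

### 5.1 A measure for the constraint

The subspaces consist of polynomials in a random vector $\xi$, so their size depends on the dimension of its support. When $\nu\ge2$, this support can have dimension less than $d$. The measure below is modelled on the progressing waves of Bateman and of Courant and Hilbert [4, Ch. VI], restricted to a region bounded by their focal sets.

**Lemma 6** *Let $J_0$ be a quadratic form on $\mathbb R^d$ with $n_+-1$ positive and $n_--1$ negative eigenvalues, and let $m$ be as in (6). There are a bounded random vector $\xi\in\mathbb R^d$ and a real random variable $U\in L^{20/9}$ such that*

$$
J_0(x)\,\mathbb E\,e^{\mathrm ix^\top\xi}=-\mathbb E\,Ue^{\mathrm ix^\top\xi}\qquad(x\in\mathbb R^d),\tag{14}
$$

*and $\xi$ is a polynomial of degree at most three in $m$ real random variables. If $J_0(x)=\|x\|^2$, we can take $\|\xi\|\le2$ and $\|U\|_{L^{20/9}}\le Cd$, with $C$ absolute.*

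*Proof* For $d=0$ take $U=0$. Otherwise let $\varphi(t)=\sin^6\pi t$ on $[1,2]$ and $\varphi=0$ elsewhere. Let $\chi_k$ be the probability density on $\mathbb R^k$ proportional to $\|\zeta\|^{1-k}\varphi(\|\zeta\|)$. For a second-order operator $\Box$ with constant coefficients, $|\Box\chi_k|/\chi_k=O(\sin^{-2}\pi\|\zeta\|)$. This ratio therefore lies in $L^3(\chi_k)$.

If $\nu=1$, then $m=d$. Let $\xi$ have density $\chi_d$, and put $U=(J_0(\partial)\chi_d/\chi_d)(\xi)$. Integration by parts gives (14). For the Laplacian, with $t=\|\xi\|$, we have $U=(\varphi'-(d-1)\varphi/t)'/\varphi$. As $t$ has density proportional to $\varphi$, the last assertion follows.

Now let $j=\nu-1\ge1$. By (6), $j\le q-1$ and $d-2j\ge7(j+1)$. After a linear change of variables we can therefore write

$$
J_0(x)=\sum_{l=0}^jc_l^\top D_lc_l-4\sum_{l=1}^ja_lb_l,
$$

where $x$ consists of scalars $a_l,b_l$ and vectors $c_l\in\mathbb R^{k_l}$ with $k_l\ge7$, and each $D_l$ is diagonal with entries $\pm1$. Set $a_0=-\sum_{l\ge1}a_l$ and $b_0=0$.

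Let $(t_0,\dots,t_j)$ lie in the simplex $t_l\ge0$, $\sum t_l=1$, with density proportional to $w(t)=\prod_lt_l^{k_l/2}$. Independently, let $\zeta_l$ have density $\chi_{k_l}$. Define $\xi$ and $U$ by

$$
x^\top\xi=\sum_{l=0}^jt_l\theta_l,\qquad\theta_l=a_l\zeta_l^\top D_l\zeta_l+c_l^\top\zeta_l+b_l,\qquad U=\sum_{l=0}^jt_l^{-2}\,\frac{\Box_l\chi_{k_l}}{\chi_{k_l}}(\zeta_l),
$$

where $\Box_l=\nabla_{\zeta_l}^\top D_l\nabla_{\zeta_l}$. Then $\xi$ is bounded and cubic in $j+(d-2j)=m$ variables. Also $U\in L^{20/9}$, because $k_l/2-40/9>-1$.

Put $P=e^{\mathrm ix^\top\xi}$. We have $\nabla\theta_l^\top D_l\nabla\theta_l=4a_l\theta_l+c_l^\top D_lc_l-4a_lb_l$ and $\Box_l\theta_l=2k_la_l$. Hence

$$
\sum_lt_l^{-2}\Box_lP=-J_0(x)P+\frac{4\mathrm i}{w}\sum_la_l\,\frac{\partial(wP)}{\partial t_l}.
$$

The last term has expectation zero, since $(a_0,\dots,a_j)$ is tangent to the simplex and $w$ vanishes on its boundary. Integration by parts in each $\zeta_l$ shows that the left-hand side has expectation $\mathbb E\,UP$. This is (14). □

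### 5.2 The subspaces

Fix a small $\delta>0$, and put $\Lambda=\log(1/\delta)$ and $u=\max\{1,\|U\|_{L^{20/9}}\}$. Constants in this subsection depend only on $n_-$ and on the bound for $\|\xi\|$.

*Charts.* Split $z=(z^+,z^-,z^0)$ according to the signs in $J$. For each $k\le n_-$ and each choice of sign, put $\alpha=z^-_k\pm z^+_1$ and $\omega=z^-_k\mp z^+_1$. Let $x\in\mathbb R^d$ collect the other entries of $(z^+,z^-)$. Then $z^\top Jz=J_0(x)-\alpha\omega$.

Suppose $z^\top Jz\le0$. Choose $k$ to maximize $|z_k^-|$, and choose the sign so that $|\alpha|\ge|z_k^-|$. In the coordinates $(\alpha,x,\omega)$, the vector $(z^+,z^-)$ is then a multiple of

$$
\hat z=(1,\ x,\ J_0(x)+\sigma),\qquad\|x\|^2\le2n_-,\quad0\le\sigma\le2n_-.\tag{15}
$$

The vector $\hat z$ has norm at least $1/\sqrt2$ in the original coordinates. If $z^\top Jz=0$, we can take $\sigma=0$.

*Layers.* Layer $0$ covers $0\le\sigma\le\delta$, and layer $i\ge1$ covers $2^{i-1}\delta\le\sigma\le2^i\delta$. We need $O(\Lambda)$ layers. Each has a threshold $T$, a frequency $L$ and a matrix $S$ of order $\ell$. For $i=0$, take $T=0$, $L^2=u/\delta$, $\ell=1$ and $S=0$. For $i\ge1$, take

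$$
T=2^{9(i-1)/10}u,\qquad L^2=2^{1-i}T/\delta,\qquad\ell=2i,\qquad S=2^i\delta\big(I+\tfrac34Z\big),
$$

where $Z$ is the nilpotent upper Jordan block. Let $U'=U\mathbf 1_{|U|>T}$. For every $\sigma$ in the layer there is a unit vector $k_\sigma\in\mathbb C^\ell$ such that

$$
\|U'\|_{L^2}\le\delta L^2,\qquad\tfrac12(S+S^*)\succeq\frac T{2L^2}I,\qquad\|(S-\sigma I)k_\sigma\|\le\delta.\tag{16}
$$

This is clear for $i=0$. For $i\ge1$, the first bound follows from $\mathbb E\,U'^2\le T^2(u/T)^{20/9}$, and the second from $\|Z\|\le1$. For the third, write $\sigma=2^i\delta(1+\frac34s)$ with $|s|\le\frac23$, and normalize $(1,s,\dots,s^{\ell-1})$. Its residual is at most $2^i\delta(2/3)^{2i}\le\delta$.

*Trial vectors.* Fix a chart and a layer, and let $h_x=e^{\mathrm iLx^\top\xi}$, a unit vector in the space $L^2$ of random variables. For $x\in\mathbb R^d$ and $k\in\mathbb C^\ell$, define $\Psi(x,k)\in\mathbb C^{n+1}\otimes L^2\otimes\mathbb C^\ell$ to have zero $z^0$ part and $(\alpha,x,\omega)$ components

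$$
\Big(h_x\otimes k,\quad x\otimes h_x\otimes k,\quad\Big(J_0(x)+\frac{U'}{2L^2}\Big)h_x\otimes k+h_x\otimes Sk\Big).
$$

By (16), $\Psi(x,k_\sigma)$ is within $C\delta$ of $\hat z\otimes h_x\otimes k_\sigma$.

Identity (14) gives $J_0(x-y)\langle h_y,h_x\rangle=-L^{-2}\langle h_y,Uh_x\rangle$. Consequently

$$
\langle\Psi(y,k'),(J\otimes I)\Psi(x,k)\rangle=\Big\langle h_y\otimes k',\Big(\frac{U-U'}{2L^2}\otimes I-I\otimes\frac{S+S^*}2\Big)(h_x\otimes k)\Big\rangle.
$$

Since $|U-U'|\le T$, the operator on the right is negative semidefinite by (16), and it is zero in layer $0$. The same therefore holds for the form $J\otimes I$ on the closed span of all the $\Psi(x,k)$.

*Truncation.* The map $x\mapsto\Psi(x,k)$ is entire, as $\xi$ is bounded. Its Taylor coefficients are limits of finite differences, so they lie in this closed span. For real $\theta$, the first $j$ terms of the series for $e^{\mathrm i\theta}$ leave a remainder of at most $|\theta|^j/j!$. Hence, on the range (15) and for unit $k$, the Taylor polynomial of $\Psi$ of some degree

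$$
D_i\le C(L+\Lambda)\le C\big(2^{-i/20}\sqrt{u/\delta}+\Lambda\big)\tag{17}
$$

has error at most $C\delta$.

Let $\mathcal P\subset L^2$ be the polynomials in $\xi$ of degree at most $D_i$, and put $\mathcal H=(\mathcal P+U'\mathcal P)\otimes\mathbb C^\ell$. Let $\mathcal E\subset\mathbb C^{n+1}\otimes\mathcal H$ be spanned by the Taylor coefficients of degree at most $D_i$, for all $k$, together with $\ker J\otimes\mathcal H$. Adding the latter space does not affect the sign of $J\otimes I$. By Lemma 6,

$$
\dim\mathcal E\le2(n+1)\,\ell\binom{3D_i+m}m.\tag{18}
$$

Let $H(Q)$ be the direct sum, over all charts and layers, of the compressions of $Q\otimes I$ to $\mathcal E$.

**Proposition 2** *If $0<\varepsilon\le1$ and $\delta=c\sqrt\varepsilon$ with $c$ small enough, then $H$ satisfies (4).*

*Proof* Take $\lambda$, $R$ and $z$ from (5). Testing $R$ on an eigenvector of $J$ with eigenvalue $-1$ gives $\lambda\le2\|Q\|$, so $\|R\|\le4\|Q\|$. Since $H(J)\preceq0$,

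$$
H(Q)-v(Q)I=H(R)-\lambda H(J)\succeq0.
$$

For the other inequality, choose a chart and a layer for $z$, using layer $0$ if $z^\top Jz=0$. By construction, some $\phi\in\mathcal E$ is within $C\delta$ of the unit vector $z\otimes h_x\otimes k_\sigma$. We have $\lambda\langle\phi,(J\otimes I)\phi\rangle=0$, because $\lambda>0$ puts us in layer $0$. Since $Rz=0$,

$$
\langle\phi,((Q-v(Q)I)\otimes I)\phi\rangle=\langle\phi,(R\otimes I)\phi\rangle\le C\delta^2\|Q\|.
$$

Dividing by $\|\phi\|^2\ge(1-C\delta)^2$ completes the proof. □

### 5.3 Size

There are $2n_-$ charts, so (18) bounds the order of $H$ by

$$
C(n+1)\sum_{0\le i\le C\Lambda}(i+1)\binom{3D_i+m}m.\tag{19}
$$

For fixed $J$, this is $O(\Lambda^2)$ if $m=0$. If $m\ge1$, then by (17) it is $O(\delta^{-m/2}+\Lambda^{m+2})=O(\varepsilon^{-m/4})$. We have $m=0$ for $p=q=1$ and $m=2$ for $p=q=2$, so Theorem 1 is proved.

For TRS we have $n_-=1$, $m=d=n-1$, $\|\xi\|\le2$ and $u\le Cd$, so all constants are absolute. Put $Y=(d\delta)^{-1/2}$. For $\varepsilon\le n^{-2}$ we have $1\le Y\le C(n^2\varepsilon)^{-1/4}$, and $\Lambda=\log d+2\log Y$. By (17),

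$$
\binom{3D_i+d}d\le\big(e(1+3D_i/d)\big)^d\le C^d\big(2^{-i/20}Y^d+(1+\log Y)^d\big).
$$

Hence (19) is at most $C^d\big(Y^d+(1+\log Y)^{3d}\big)\le(CY)^d$. This completes the proof of Theorem 2.

## 6 Conclusion and discussion

For every strictly feasible, nonvacuous constraint, no definite pencil that is affine in the objective solves (1) exactly through an extreme eigenvalue. The cost of an approximate one is governed by the inertia of the constraint. We determined its order when $q=1$ or $p\ge8q$, and up to a logarithm when $p=q=2$. For TRS the cost is exponential in $n$ at accuracy $c/n^2$, whereas the indefinite pencil of [2] is exact and has size $2n+1$.

These are bounds on the size of formulations, not on running time, and we have not optimized the constants. They do not cover matrices that depend nonlinearly on the objective, such as those obtained after a parameter search.

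The exponent remains undetermined for $2\le q\le p<8q$, apart from $p=q=2$. The construction of Section 5.2 turns any reduction of the number $m$ in Lemma 6 into a smaller exponent. Finding the least possible $m$ for each inertia is therefore a natural next step.
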